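# Optimal Greedy Ordering of Known Rules on Random Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The MaxDL problem asks for the ordering of a given set of rules that annotates the most training instances correctly. It is very hard to approximate in the worst case. Yet greedy algorithms do well in experiments, and they do better when precision is weighted by the difficulty of the instances. We ask how far these algorithms are from the optimum on random inputs, and how much the weights are worth. We compute the optimum, with its leading constant, in two regimes. With few instances of equal difficulty, the optimal accuracy follows an explicit curve, and both simple and weighted precision attain it. With many instances, weighted precision obtains a $1-o(1)$ fraction of the best possible advantage over a random ordering. Simple precision obtains an explicit fraction, which is below one whenever the difficulty varies and can be arbitrarily small.

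## 1 Introduction

Rule-based annotators and classifiers have to settle conflicts between their rules. A decision list (Rivest, 1987) does so by letting the first applicable rule decide. When the rules come from experts or from a separate mining step, only their order remains to be learnt.

Chakravarthy et al. (2008) formalized this task as the MaxDL problem. By a reduction from independent set, they showed that for $n$ rules it is NP-hard to approximate within $n^{1-\epsilon}$. They also proposed greedy algorithms. One repeatedly picks the most precise rule. Another weights each instance using its *happiness quotient*, the fraction of its covering rules that are correct. They proved that the weighted algorithm matches the expected value of a random ordering, and observed that it beats the unweighted one on text data. Neither the guarantee nor the experiments show how much a better algorithm could still gain.

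In this paper, we ask: *on a typical input, how close to optimal is the greedy list, and how much of that is due to the weights?* The link with independent sets suggests a gap, since on random graphs the greedy independent set has half the optimal size (Grimmett and McDiarmid, 1975). We show that there is no such gap when rules cover instances independently, provided the weights are used.

Suppose there are $m$ instances and each rule covers about a fraction $p$ of them. The governing parameter is the *load* $c=mp/\log(np)$. At bounded load, with a common happiness quotient $\alpha$, we find the optimal accuracy as a function of $c$. It tends to 1 exactly when $\lim c\le 1/(1-\alpha)$, and both algorithms attain it. At high load, the underlying quotient $\alpha$ may vary from instance to instance. The best list then beats a random ordering by
$$(1+o(1))\sqrt{8\,\mathbb E[\alpha(1-\alpha)]\;m\log(np)/p}$$
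instances, and so does the weighted greedy list. The unweighted greedy list obtains asymptotically the fraction
$$\sqrt{1-\frac{\operatorname{Var}\alpha}{\mathbb E\alpha\,(1-\mathbb E\alpha)}}$$
of this advantage.

We know of no earlier average-case analysis of MaxDL. Rule-scoring functions have been compared geometrically (Fürnkranz and Flach, 2005) and empirically (Janssen and Fürnkranz, 2010). For random tournaments, Spencer (1971) and de la Vega (1983) found the advantage of the best ordering up to a constant factor. Recent work on random ordering problems treats refutation and satisfiability at fixed arity (Yu, 2026; Arvanitakis et al., 2026).

The closest ideas come from the continuous random energy model, a Gaussian process on a tree (Bovier and Kurkova, 2004). There, greedy search is asymptotically optimal when the variance decreases with depth (Addario-Berry and Maillard, 2018). We borrow from this literature the idea of taking a union bound at every prefix length. Decision lists need further arguments. Different prefixes share their randomness, the process is not Gaussian at bounded load, and a list changes the remaining population through the annotations it favours.

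We define the model in §2, bound the value of every list in §3, and analyze the greedy algorithms in §4. Examples are in §5 and conclusions in §6. The appendix proves a uniform deviation estimate.

## 2 Random MaxDL: Definitions and Notations

**MaxDL problem:** There are $m$ instances and $n$ rules. Instance $t$ has an actual annotation $A(t)$. Each rule covers a set of instances and predicts one annotation. Let $\mathtt{Rules}^+_t$ and $\mathtt{Rules}^-_t$ be the rules that cover $t$ with a right and a wrong prediction, respectively. A decision list $L$ is an ordering of the rules. An instance is *happy* if the first rule covering it is right. We write OPT for the maximum of $|\mathrm{Happy}(L)|$. Put
$$h(t)=\frac{|\mathtt{Rules}^+_t|}{|\mathtt{Rules}^+_t|+|\mathtt{Rules}^-_t|},\qquad \mathrm{HQ}=\sum_t h(t),$$
with $h(t)=0$ if no rule covers $t$. A uniformly random list has expected value HQ.

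**Greedy algorithms:** A greedy algorithm repeatedly appends a rule of maximum score and deletes the instances it covers. Scores are computed on the remaining instances. Ties are broken arbitrarily, and rules covering no remaining instance go last.

*Simple precision* is the fraction of the covered instances on which the rule is right. *Weighted precision* is $\mathrm{Gain}/(\mathrm{Gain}+\mathrm{Loss})$. Here Gain is the sum of $1-h(t)$ over correctly covered instances, and Loss is the sum of $h(t)$ over incorrectly covered ones. Note that $h(t)$ does not change while $t$ remains. Let SP and WP be the numbers of instances made happy by the two algorithms.

**Random inputs:** Fix $k\ge2$ annotations, each predicted by $n/k$ rules, and a distribution $\mu$ on $[1/k,1)$. Instances are generated independently. Instance $t$ draws a uniform annotation and an independent *ease* $\alpha_t\sim\mu$. For ease $\alpha$, put
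$$a=k\alpha,\qquad b=\frac{k(1-\alpha)}{k-1}.$$
Each rule independently covers $t$, with probability $1-e^{-ap}$ if it predicts $A(t)$ and $1-e^{-bp}$ otherwise. When $\alpha=1/k$, coverage is independent of the annotation.

**Notations:** Let
$$d=np,\qquad \Lambda=\frac{\log d}{p},\qquad c=\frac m\Lambda .$$
Logarithms are natural. Throughout, $n\to\infty$, $p\to0$ and $d/\log n\to\infty$. We consider two regimes.

* *Bounded load:* $c$ tends to a positive constant, and $\mu$ is a point mass at some $\alpha\in[1/k,1)$.
* *High load:* $c\to\infty$, $cp^2\to0$, and $\mu$ has compact support in $(1/k,1)$.

In both regimes $m\le n^3$ for large $n$. So Chernoff bounds show that with high probability (w.h.p.), uniformly in $t$,
$$|\mathtt{Rules}_t^+|\sim\alpha_td,\qquad |\mathtt{Rules}_t^-|\sim(1-\alpha_t)d,\qquad h(t)=\alpha_t+o(1).\tag{1}$$

The symbols $o_P$ and $O_P$ denote bounds in probability. Let $b_0>0$ be the least value of $b$ on the support of $\mu$, and put
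$$\bar\alpha=\int\alpha\,d\mu,\qquad\sigma^2=\int\alpha(1-\alpha)\,d\mu,\qquad\sigma_0^2=\bar\alpha(1-\bar\alpha)=\sigma^2+\operatorname{Var}\alpha .$$
Finally, let $\Delta=\sqrt{2m\Lambda}=m\sqrt{2/c}$. At high load, $\Delta=o(m)$, while $pm$, $\sqrt m$ and $\Lambda$ are all $o(\Delta)$.

## 3 Upper Bounds for All Decision Lists

### 3.1 A Fixed List

Give each instance–rule pair an exponential clock of rate $a$ or $b$, so that the rule covers the instance when the clock value is at most $p$. The $j$th rule of a list *occupies* the time interval $((j-1)p,jp]$.

If the $j$th rule is the first to cover an instance, let $\tau$ be $(j-1)p$ plus its clock value. Let $\tau=\infty$ if no rule covers the instance. Let $y\in\{0,1\}$ indicate whether the instance is happy. We write $P_L$ and $E_L$ for probability and expectation over a fresh instance, with $L$ held fixed.

For an annotation $\lambda$ and $u\le d$, let $v_\lambda(u)$ be the time in $[0,u]$ occupied by rules predicting $\lambda$, minus $u/k$. Thus $\sum_\lambda v_\lambda=0$. Put
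$$\theta=a-b,\qquad\kappa=\frac1b-\frac1a,\qquad\Psi_\alpha(u)=\frac1k\sum_\lambda e^{-\theta v_\lambda(u)}-1 .$$

**Lemma 1** *For $u\le d$, we have $P_L(\tau>u\mid\alpha,\,A=\lambda)=e^{-u-\theta v_\lambda(u)}\le e^{-b_0u}$. The function $\Psi_\alpha(u)$ is nonnegative and nondecreasing in $\alpha$, and*
$$P_L(\tau>u\mid\alpha)=e^{-u}(1+\Psi_\alpha(u)).$$
*If $\alpha>1/k$, then for bounded $w$ and $K\le d$,*
$$E_L[w(\tau)(y-\alpha)\mathbf 1_{\tau\le K}\mid\alpha]=-\frac1\kappa\int_0^Kw(u)e^{-u}\Psi_\alpha'(u)\,du.\tag{2}$$

**Proof:** Given $\alpha$ and $A=\lambda$, the hazard rate of $\tau$ is $a$ during rules predicting $\lambda$ and $b\le a$ otherwise. Since $b+\theta/k=1$, the survival formulas follow. As a function of $\theta$, $\Psi$ is convex, with value and derivative zero at $\theta=0$. Also, $\theta\ge0$ increases with $\alpha$.

Let $S(u)=P_L(\tau>u\mid\alpha)$. Let $\phi^+$ and $\phi^-$ be the densities of $\tau$ on the events $y=1$ and $y=0$. Then $\phi^+/a+\phi^-/b=S$ and $\phi^++\phi^-=-S'$. Subtracting, and using $\alpha/a+(1-\alpha)/b=1$, we get
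$$e^{-u}\Psi'_\alpha=S+S'=-\kappa\big((1-\alpha)\phi^+-\alpha\phi^-\big).$$
This gives (2). □

### 3.2 Bounded Load

Let $\mathrm{KL}(r)=r\log\frac r\alpha+(1-r)\log\frac{1-r}{1-\alpha}$ and $x_*=1/(1-\alpha)$. Set $q(x)=1$ for $x\le x_*$. For $x>x_*$, define $q(x)\in(\alpha,1)$ by
$$\mathrm{KL}(q(x))=\log\frac{x}{x-1}.$$
The function $q$ is continuous and nonincreasing.

**Theorem 1** *At bounded load, $\mathrm{OPT}\le\Lambda\int_0^cq(x)\,dx+o_P(m)$.*

**Proof:** Cut each list into blocks of $\ell$ rules, where $\delta=p\ell$ tends to a small constant. Implied constants below do not depend on $\delta$. The first $j$ blocks, viewed as sets, can be chosen in at most
$$(en/\ell)^{\ell j}=e^{(1+o(1))j\delta\Lambda}\tag{3}$$
ways.

Let $x_i\Lambda$ instances survive the first $i$ blocks. Among those removed by block $i$, let $Y_i^+$ count the ones that some rule of the block covers correctly, and let $Y_i^-$ count the rest. These numbers depend only on the blocks as sets. Let $J$ be the first index with $x_J\le x_*$. The list has at most $\sum_{i\le J}Y_i^++x_J\Lambda$ happy instances.

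For fixed blocks, $x_j>x_*$ has probability at most $2^me^{-bj\delta x_*\Lambda}$. Since $bx_*=k/(k-1)>1$, (3) shows that w.h.p. $J\delta=O(1)$ for every list. We consider only $j=O(1/\delta)$ from now on.

Fix the blocks. Let $\pi_i$ be the probability that a uniformly chosen rule of block $i$ predicts the annotation of a fresh instance, given that the instance survives the earlier blocks. Conditionally on the earlier removals, the survivors are independent. Each is counted in $Y_i^+$ with probability $\delta a\pi_i+O(\delta^2)$, and in $Y_i^-$ with probability $\delta b(1-\pi_i)+O(\delta^2)$.

These probabilities add up to $\delta+\delta\theta(\pi_i-1/k)+O(\delta^2)$. By Lemma 1, an instance survives $j$ blocks with probability at least $e^{-j\delta}$. Hence
$$\sum_{i\le j}\delta(\pi_i-1/k)\le O(\delta).\tag{4}$$
If $\theta=0$, this holds because $\pi_i=1/k$.

For $x>x_*$ and $q=q(x)$, define
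$$\xi=\frac{(x-1)q}{x\alpha},\qquad\zeta=\frac{(x-1)(1-q)}{x(1-\alpha)},\qquad\omega(x)=\log\frac\xi\zeta=\mathrm{KL}'(q).$$
Both $\xi$ and $\zeta$ are bounded, and $\omega$ is positive and decreasing. We have
$$x\big(\alpha\xi+(1-\alpha)\zeta-1\big)=-1,\qquad q\log\xi+(1-q)\log\zeta=0.$$
For $i\le J$, evaluate these quantities at $x=x_{i-1}$ and put
$$F_i=Y_i^+\log\xi+Y_i^-\log\zeta=\omega\cdot\big(Y_i^+-q\,(Y_i^++Y_i^-)\big).$$
By $1+z\le e^z$, the conditional expectation of $e^{F_i}$ is at most
$$\exp\Big(\Lambda\big[-\delta+\delta(\pi_i-1/k)V(x_{i-1})+O(\delta^2)\big]\Big),\tag{5}$$
where
$$V(x)=xa(\xi-1)+xb(1-\zeta)=kD+\frac{k}{k-1}(1+D),\qquad D=(x-1)q-\alpha x .$$

We claim that $V$ is positive and nondecreasing. We have $D(x_*)=0$, and differentiating the definition of $q$ gives $D'=q-\alpha-1/(x\omega)$. By convexity, $\omega\cdot(q-\alpha)\ge\mathrm{KL}(q)\ge1/x$. So $D'\ge0$, which proves the claim.

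Divide each $e^{F_i}$ by the bound (5), multiply, and stop at $J$. This gives a nonnegative supermartingale starting at 1. At step $j$ it exceeds $e^{(j+1)\delta\Lambda}$ with probability at most $e^{-(j+1)\delta\Lambda}$. By (3), w.h.p. every list and every $j\le J$ satisfy
$$\sum_{i\le j}F_i\le\Lambda\sum_{i\le j}\delta(\pi_i-1/k)V(x_{i-1})+O(\delta\Lambda)\le O(\delta\Lambda).$$
The last step is summation by parts in (4), since $V(x_{i-1})$ is positive, bounded and nonincreasing in $i$.

The weights $1/\omega(x_{i-1})$ have the same three properties. A second summation by parts gives
$$\sum_{i\le J}Y_i^+\le\Lambda\sum_{i\le J}q(x_{i-1})(x_{i-1}-x_i)+O(\delta\Lambda)\le\Lambda\int_{x_J}^cq(x)\,dx+O(\delta\Lambda).$$
Add $x_J\Lambda=\Lambda\int_0^{x_J}q(x)\,dx$ and let $\delta\to0$. □

### 3.3 High Load

A *test function* is a fixed bounded measurable function $f(\tau,y,\alpha)$ that is Lipschitz in $\tau$ between finitely many breakpoints, uniformly in $y$ and $\alpha$. It has *horizon* $s$ if it depends only on $\alpha$ when $\tau>s$. Put
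$$f_u=f\,\mathbf 1_{\tau>u},\qquad G_Lf=\frac1\Delta\Big(\sum_tf(\tau_t,y_t,\alpha_t)-mE_Lf\Big).$$
The next lemma is proved in Appendix A.

**Lemma 2** *At high load, every test function $f$ satisfies the following.*

*(a) For $0\le u\le d$,*
$$\mathbb E\sup_{L,\;u'\ge u}|G_Lf_{u'}|=O\big((1+u)e^{-b_0u/2}+(1+u)^2/\sqrt c\big).$$

*(b) $\displaystyle\lim_{\delta\to0}\limsup_{n\to\infty}\ \mathbb E\sup_{L,\;|u-u'|\le\delta}|G_Lf_u-G_Lf_{u'}|=0$.*

*(c) If $f$ has horizon $s$, then $G_Lf\le\sqrt{s\,E_Lf^2}+o_P(1)$, uniformly in $L$.*

Call a list, possibly chosen from the input, *balanced* if $\max_\lambda\sup_{u\le K}|v_\lambda(u)|=o_P(1)$ for every fixed $K$. Let $E_0$ denote expectation when $\alpha\sim\mu$, $y\sim\mathrm{Bernoulli}(\alpha)$, and $\tau$ is an independent exponential variable of mean 1.

**Lemma 3** *At high load, the following hold.*

*(a) $\mathrm{HQ}=\sum_t\alpha_t+o_P(\Delta)$.*

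*(b) Every list has $E_Ly\le\bar\alpha$. A list with at least $(\bar\alpha-o_P(1))m$ happy instances is balanced.*

*(c) For a balanced list, $\Psi_\alpha$ and $\Psi'_\alpha$ are $o_P(1)$, uniformly in $\alpha$ and $u\le K$. For a test function $f$, both $E_Lf$ and $\frac1m\sum_tf(\tau_t,y_t,\alpha_t)$ equal $E_0f+o_P(1)$.*

**Proof:** (a) Extend the clocks of $t$ to Poisson processes on $[0,p]$. Their total number $N$ of points is Poisson with mean $d$. Each point independently belongs to a correct rule with probability $\alpha_t$, and to any given rule with probability at most $k/n$.

Given $N>0$, the fraction of correct points has mean $\alpha_t$. It differs from $h(t)$ by at most the fraction of points that repeat a rule, which has mean at most $kN/n$. Since $e^{-d}\le p$, we get $\mathbb E[h(t)-\alpha_t]=O(p)$. By independence, $\mathrm{HQ}-\sum_t\alpha_t=O(pm)+O_P(\sqrt m)$.

(b) Uncovered instances have $y-\alpha<0$. So (2) and integration by parts give
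$$E_L(y-\alpha)\le-\int\frac1\kappa\int_0^de^{-u}\Psi_\alpha(u)\,du\,d\mu\le0.$$
Under the stated hypothesis, Lemma 2(a) shows that the left side is $-o_P(1)$. On bounded intervals $\Psi_\alpha=\Omega(\max_\lambda v_\lambda^2)$, and each $v_\lambda$ is 1-Lipschitz. Hence the list is balanced.

(c) The first claim follows from the definition of $\Psi_\alpha$ and from $\Psi_\alpha'=-\frac\theta k\sum_\lambda v_\lambda'(e^{-\theta v_\lambda}-1)$. The densities $\phi^+$ and $\phi^-$ therefore converge to $\alpha e^{-u}$ and $(1-\alpha)e^{-u}$. So the law of $(\tau,y,\alpha)$ converges in total variation. Lemma 2(a) transfers the limit to the empirical average. □

**Theorem 2** *At high load, $\mathrm{OPT}\le\mathrm{HQ}+(2\sigma+o_P(1))\Delta$.*

**Proof:** An optimal list $L$ has value at least HQ, so it is balanced. By Lemma 3(a) and (b), it suffices to show that $G_L(y-\alpha)\le2\sigma+o_P(1)$.

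Fix $\delta>0$ and $J$. For $j\le J$, let
$$f^{(j)}=\sum_{i\le j}e^{i\delta/2}(y-\alpha)\mathbf 1_{(i-1)\delta<\tau\le i\delta}.$$
This function has horizon $j\delta$, and $E_0(f^{(j)})^2=j\sigma^2(e^\delta-1)$. Lemma 2(c) gives
$$G_Lf^{(j)}\le j\sigma\sqrt{\delta(e^\delta-1)}+o_P(1).$$
Sum by parts against the decreasing weights $e^{-i\delta/2}$, whose total is at most $2/\delta$. We get
$$G_L\big[(y-\alpha)\mathbf 1_{\tau\le J\delta}\big]\le2\sigma\sqrt{(e^\delta-1)/\delta}+o_P(1).$$
By Lemma 2(a), the part with $\tau>J\delta$ is negligible as $J\to\infty$. Now let $\delta\to0$. □

## 4 Greedy Algorithms on Random Inputs

### 4.1 Both Scoring Functions at Bounded Load

**Theorem 3** *At bounded load, each of OPT, SP and WP equals $\Lambda\int_0^cq(x)\,dx+o_P(m)$.*

**Proof:** Fix $\epsilon>0$. We claim that w.h.p., for every set $U$ of $x\Lambda\ge\epsilon\Lambda$ instances, some rule has precision at least $q(x)-\epsilon$ on $U$.

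Condition on the annotations, and take a rule that predicts the most frequent annotation in $U$. Its numbers of correct and incorrect covers in $U$ are independent. The first dominates a binomial of mean $(\alpha x+o(1))\log d$. The second is dominated by a binomial of mean $((1-\alpha)x+o(1))\log d$. Both binomials have success probability $O(p)$.

Let $H(z;\nu)=z\log(z/\nu)-z+\nu$. By Stirling's formula, the rule has at least $z^+\log d$ correct covers and at most $z^-\log d$ incorrect ones with probability at least $d^{-\beta-o(1)}$, where
$$\beta=H(z^+;\alpha x)+H(z^-;(1-\alpha)x).$$

If $x<x_*$, take $(z^+,z^-)=(\alpha x,0)$, so that $\beta=(1-\alpha)x<1$. If $x\ge x_*$, take $r$ slightly below $q(x)$ and $(z^+,z^-)=(x-1)(r,1-r)$. Then
$$\beta=1+(x-1)\Big(\mathrm{KL}(r)-\log\frac x{x-1}\Big)<1.$$
Each choice also works in a neighbourhood of $x$. By compactness, there is a single $\eta>0$ such that the rule has the required precision with probability at least $d^{-1+\eta}$.

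All $n/k$ candidate rules fail with probability at most $\exp(-d^\eta/(kp))$. There are only $2^m=\exp(O(\log d)/p)$ sets $U$, so the claim follows.

While $x\Lambda\ge\epsilon\Lambda$ instances remain, simple precision therefore picks a rule of precision at least $q(x)-\epsilon$. By (1), weighted precision is uniformly within $o(1)$ of a fixed, continuous, strictly increasing function of precision. So it picks a rule of precision at least $q(x)-\epsilon-o(1)$.

Some rule covers more than $\epsilon\Lambda$ instances with probability at most $n2^m(kp)^{\epsilon\Lambda}=o(1)$. Summing over the steps thus gives a Riemann sum of mesh at most $\epsilon$. Both algorithms obtain at least $\Lambda(\int_0^cq(x)\,dx-O(\epsilon))$, and Theorem 1 completes the proof. □

### 4.2 Good Rules at High Load

We use two published facts.

* *Kolmogorov's lower bound* (Ledoux and Talagrand, 1991, Lemma 8.1). Let $Y$ be a sum of independent, centred, uniformly bounded variables, with variance $s^2$. If $z\to\infty$ and $z/s\to0$, then $\Pr(Y>zs)\ge e^{-(1+o(1))z^2/2}$.
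* *Negative association* (Joag-Dev and Proschan, 1983). The membership indicators of independent uniformly random subsets of fixed sizes are negatively associated. In particular, decreasing events that depend on disjoint sets of these indicators all occur with probability at most the product of their probabilities.

**Lemma 4** *Assume high load, and fix $K$ and $\epsilon\in(0,1)$. W.h.p. the following holds for every set $\mathcal Q$ of rules with $u=p|\mathcal Q|\le K$. Let $U$ be the set of instances not covered by $\mathcal Q$, and let $\alpha_U$ be their average ease. Put $r=(1-\epsilon)e^{u/2}\sqrt{2/c}$. Then, on $U$,*

*(a) some rule has $\mathrm{Gain}-\mathrm{Loss}>\frac r{2\sigma}(\mathrm{Gain}+\mathrm{Loss})$;*

*(b) some rule has precision greater than $\alpha_U+r\sigma_0$.*

**Proof:** There are $e^{O(\Lambda)}$ sets $\mathcal Q$. Fix one, and let $v_\lambda=v_\lambda(u)$ for a list that begins with $\mathcal Q$. For a rule $R\notin\mathcal Q$, sums below run over the instances of $U$ that $R$ covers, and $y$ indicates that $R$ is right. Define:

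| | $X$ | $T$ | $\nu$ | $\bar w$ |
|---|---|---|---|---|
| (a) | $\sum(y-h(t))$ | $\sum\lvert y-h(t)\rvert$ | $\sigma$ | $2\sigma^2$ |
| (b) | $\sum(y-\alpha_U)$ | $\sum 1$ | $\sigma_0$ | $1$ |

We need a rule with $X>\rho T$, where $\rho=r\nu/\bar w=o(1)$.

Condition on $U$ and on all annotations and eases. In (a), also condition on all the numbers $|\mathtt{Rules}^\pm_t|$, assumed to satisfy (1). For $t\in U$, the sets $\mathtt{Rules}^\pm_t$ are then independent uniform subsets of the eligible rules outside $\mathcal Q$. Since $|\mathcal Q|=o(n)$, in both parts $R$ covers the instances of $U$ independently, with probabilities $(1+o(1))ap$ or $(1+o(1))bp$.

Put $S_\lambda=e^{-u-\theta v_\lambda}$. Let $\bar S$ be its average over all annotations, and $S_{-\lambda}$ its average over those other than $\lambda$. By Hoeffding's inequality, for $0\le j\le3$,
$$\frac1m\sum_{t\in U,\ A(t)=\lambda}\alpha_t^j=\frac1k\int\alpha^jS_\lambda\,d\mu+O(c^{-1/4}),$$
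except with probability $e^{-\Omega(\sqrt c\,\Lambda)}$. We may therefore assume this for every $\mathcal Q$. If $R$ predicts $\lambda$ and $\varphi$ is at most quadratic in $\alpha$, with bounded coefficients, it follows that
$$\mathbb E\sum\varphi(y,\alpha_t)=pm\Big(\int\big[\alpha S_\lambda\varphi(1,\alpha)+(1-\alpha)S_{-\lambda}\varphi(0,\alpha)\big]d\mu+o(1)\Big).\tag{6}$$
Replacing $\alpha_t$ by $h(t)$ on the left affects only the $o(1)$ term.

We now find an annotation whose rules each succeed with probability at least $d^{-1+\epsilon/2}$. Let $\eta$ be a sufficiently small constant.

*Case 1: $\max_\lambda|v_\lambda|\ge\eta$.* Choose $\lambda$ with the smallest $v_\lambda$. Then $S_{-\lambda}\le\bar S$ and $S_\lambda\ge\bar S+\eta'$ for a constant $\eta'>0$. Write $g=\alpha$ in (a) and $g=\alpha_U$ in (b). By (6),
$$\frac{\mathbb EX}{pm}\ge\int(\alpha-g)\bar S\,d\mu+\eta'\int\alpha(1-g)\,d\mu-o(1).$$
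The first integral is $o(1)$ in both parts. So $X-\rho T$ has mean $\Omega(pm)$ and variance $O(pm)$. It is positive with probability $1-o(1)$.

*Case 2: $\max_\lambda|v_\lambda|<\eta$.* In (a), the sum of $X$ over all rules is identically zero, because
$$|\mathtt{Rules}_t^+|\,(1-h(t))=|\mathtt{Rules}_t^-|\,h(t).\tag{7}$$
This is the averaging identity of Chakravarthy et al. (2008). In (b), the sum of $\mathbb EX$ over the $k$ annotations is
$$kp\sum_{t\in U}(\alpha_t-\alpha_U)+O(p^2m)=O(p^2m).$$
In either part, some annotation has $\mathbb EX\ge-o(pm/\sqrt c)$. For this annotation, (6) gives
$$\mathbb ET=(1+O(\eta))\,\bar w\,pme^{-u},\qquad\operatorname{Var}(X-\rho T)=(1+O(\eta))\,\nu^2pme^{-u}.$$
Recall that $pm=c\log d$. The mean of $X-\rho T$ is thus at most $(1-\epsilon/2)\sqrt{2\log d}$ standard deviations below zero. Since $c\to\infty$, Kolmogorov's bound applies and gives the required probability.

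At least $n/(2k)$ rules outside $\mathcal Q$ predict the chosen annotation. In (b), they succeed independently. In (a), consider the membership indicators of each $\mathtt{Rules}^+_t$, and of the complement of each $\mathtt{Rules}_t^-$ among its eligible rules. The failures of different rules are decreasing events on disjoint sets of these indicators.

In both parts, therefore, all candidates fail with probability at most $\exp(-d^{\epsilon/2}/(2kp))$. This is small enough for a union bound over $\mathcal Q$. □

### 4.3 Weighted Precision Scoring

**Theorem 4** *At high load, both OPT and WP equal $\mathrm{HQ}+(2\sigma+o_P(1))\Delta$.*

**Proof:** At each step, $\mathrm{Gain}-\mathrm{Loss}$ is the sum of $y_t-h(t)$ over the instances removed. These differences add up to $\mathrm{WP}-\mathrm{HQ}$. By (7), some available rule always has score at least $1/2$, so each difference is nonnegative. In particular, the list is balanced.

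The algorithm maximizes $(\mathrm{Gain}-\mathrm{Loss})/(\mathrm{Gain}+\mathrm{Loss})$. Apply Lemma 4(a) to the steps that start by time $K$. With (1), we get
$$\mathrm{WP}-\mathrm{HQ}\ge\frac{(1-\epsilon)\sqrt{2/c}}{2\sigma}\Big(\sum_te^{\tau_t/2}|y_t-\alpha_t|\mathbf 1_{\tau_t\le K}-o(m)\Big).$$
By Lemma 3(c), the sum is $4\sigma^2(1-e^{-K/2})m+o_P(m)$. Let $\epsilon\to0$ and $K\to\infty$, and use Theorem 2. □

### 4.4 Simple Precision Scoring

**Theorem 5** *At high load, $\mathrm{SP}=\mathrm{HQ}+(2\sigma^2/\sigma_0+o_P(1))\Delta$.*

Simple precision rewards a rule both for being right unexpectedly often and for covering easy instances. The second reward is wasted, since it leaves harder instances for later rules. We show that the algorithm makes Lemma 2(c) tight for the combined reward. This forces the value of the useful part.

**Proof:** Let $L$ be the list produced, and let $N(u)$ be the size of $U=\{t:\tau_t>u\}$. Put
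$$g(u)=E_L[\alpha\mid\tau>u],\qquad\Gamma(u)=G_L[(\alpha-\bar\alpha)\mathbf 1_{\tau>u}],\qquad\Gamma_0(u)=G_L\mathbf 1_{\tau>u}.$$
By Lemma 2(a), $\Gamma$ and $\Gamma_0$ are uniformly $O_P(1)$. The definitions give
$$N(u)(\alpha_U-g(u))=\Delta\big(\Gamma(u)-(g(u)-\bar\alpha)\Gamma_0(u)\big),\tag{8}$$
$$N(u)(\alpha_U-\bar\alpha)=\Delta\Gamma(u)+me^{-u}\int(\alpha-\bar\alpha)\Psi_\alpha(u)\,d\mu\ \ge\ \Delta\Gamma(u).\tag{9}$$
The inequality holds because $\Psi_\alpha$ is nondecreasing in $\alpha$.

*Step 1: The list is balanced.* For fixed $K$, we have $N(K)\ge me^{-K}-O_P(\Delta)$. By (9) and Lemma 4(b), every rule starting by time $K$ has precision at least $\bar\alpha-o_P(1)$. These rules cover all but at most $me^{-b_0K}+O_P(\Delta)$ instances. Since $K$ is arbitrary, Lemma 3(b) applies.

Lemma 3(c) now shows that, uniformly on $[0,K]$,
$$g=\bar\alpha+o_P(1),\qquad g'=o_P(1),\qquad N(u)=(1+o_P(1))me^{-u}.$$

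*Step 2: A tight test function.* By (8) and Lemma 4(b), the rule starting at time $u\le K$ has precision at least
$$g(u)+\sqrt{2/c}\,\big(e^u\Gamma(u)+\sigma_0e^{u/2}-o_P(1)\big),$$
uniformly in $u$. Multiply by $e^{u/2}$ times the number of instances the rule removes, and sum over the rules.

Replacing starting times by the times $\tau_t$, and cutting at exactly $K$, costs $O(pm)+o_P(\Delta)$ by Lemma 2(b). That lemma also lets us approximate $\Gamma$ by step functions, to which Lemma 3(c) applies. We obtain
$$\frac1\Delta\sum_te^{\tau_t/2}(y_t-g(\tau_t))\mathbf 1_{\tau_t\le K}\ge\int_0^Ke^{u/2}\Gamma(u)\,du+\sigma_0K-o_P(1).\tag{10}$$

We split the left side into its mean and its centred part. Given $\alpha$, the density of $\tau$ is $e^{-u}(1+\Psi_\alpha-\Psi'_\alpha)$. Also, $\int(\alpha-g)(1+\Psi_\alpha)\,d\mu=0$ by the definition of $g$. Together with (2), this gives
$$E_L[e^{\tau/2}(y-g(\tau))\mathbf 1_{\tau\le K}]=-\int\!\!\int_0^Ke^{-u/2}\Big(\frac1\kappa+\alpha-g(u)\Big)\Psi_\alpha'(u)\,du\,d\mu .$$
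Since $1/\kappa>b>1-\alpha$, the factor in parentheses is bounded below by a positive constant. Its derivative is $o_P(1)$. Integration by parts shows that w.h.p. this mean is at most $-\Xi/C$, where $C$ is a positive constant depending on $K$ and
$$\Xi=\int\Big(\Psi_\alpha(K)+\int_0^K\Psi_\alpha(u)\,du\Big)d\mu\ \ge0 .$$

In the centred part we may replace $g$ by $\bar\alpha$. Indeed, the function $e^{u/2}(g(u)-\bar\alpha)\mathbf 1_{u\le K}$ has total variation $o_P(1)$, and the error is at most this variation times $\sup|\Gamma_0|$.

Define
$$W=e^{\tau/2}(y-\bar\alpha)\mathbf 1_{\tau\le K}-(\alpha-\bar\alpha)\int_0^{\min(\tau,K)}e^{u/2}du .$$
This is a test function of horizon $K$, and (10) becomes
$$G_LW\ge\sigma_0K+\frac{m\Xi}{C\Delta}-o_P(1).$$

We can write $W=e^{\tau/2}(y-\alpha)\mathbf 1_{\tau\le K}+(\alpha-\bar\alpha)M$. Here $M=2-e^{\tau/2}$ for $\tau\le K$, and $M=2-2e^{K/2}$ otherwise. Direct integration gives $E_0M^2=K$. Hence $E_0W^2=(\sigma^2+\operatorname{Var}\alpha)K=\sigma_0^2K$, and Lemma 2(c) gives $G_LW\le\sigma_0K+o_P(1)$. We conclude that
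$$G_LW=\sigma_0K+o_P(1),\qquad m\Xi=o_P(\Delta).\tag{11}$$

*Step 3: The value up to time $K$.* Let $Z=(y-\alpha)\mathbf 1_{\tau\le K}$ and $I_K=2(1-e^{-K/2})$. Then $E_0[WZ]=\sigma^2I_K$ and $E_0Z^2\le1$. For any fixed real $\eta$, Lemma 2(c) gives
$$G_L(W+\eta Z)\le\sqrt{K(\sigma_0^2K+2\eta\sigma^2I_K+\eta^2)}+o_P(1)\le\sigma_0K+\frac{\eta\sigma^2I_K}{\sigma_0}+\frac{\eta^2}{2\sigma_0}+o_P(1).$$
Subtract $G_LW$ using (11), and let $\eta\to0$ from both sides. We get
$$G_LZ=\sigma^2I_K/\sigma_0+o_P(1).$$
The upper bound in the theorem now follows from Lemmas 2(a), 3(a) and 3(b), by letting $K\to\infty$.

By (2), $E_LZ=O(\Xi)$. So (11) also gives
$$\sum_{t:\,\tau_t\le K}(y_t-\alpha_t)=(\sigma^2I_K/\sigma_0+o_P(1))\Delta.$$
For the lower bound, it remains to show that the later instances lose little.

*Step 4: The value after time $K$.* Fix $\epsilon>0$, and put $u_1=(\log c)/b_0=o(d)$. We claim that w.h.p. every rule of $L$ that starts at a time $u\le u_1$ with $N(u)\ge\epsilon\Delta$ has precision at least $\alpha_U-O(p)$.

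Fix the set of earlier rules, for which there are $e^{o(n)}$ choices. Condition, and define $X$ and $T$, as in Lemma 4(b). The means of $X$ for the $k$ annotations sum to $O(p^2|U|)$. So for some annotation and a large constant $C'$, the variable $X+C'pT$ has nonnegative mean. Its variance is $\Theta(p|U|)\to\infty$. By the Berry–Esseen theorem it is positive with probability at least $1/3$. All candidates fail with probability $e^{-\Omega(n)}$, which proves the claim.

Let $\gamma(u)=\sup_{u'\ge u}(|\Gamma(u')|+|\Gamma_0(u')|)$. By Lemma 2(a), for all large fixed $K$, with probability at least $1-\epsilon-o(1)$,
$$\sum_{0\le i\le\log c}\gamma(\max(K,i-1))\le\epsilon/2 .$$
Assume this. Then $N(u_1)\le m/c+\epsilon\Delta/2<\epsilon\Delta$.

Consider a rule that starts at $u\ge K$, with $N(u)\ge\epsilon\Delta$, and removes $z$ instances. By the claim and (9), it contributes at least $-z\Delta\gamma(u)/N(u)-O(pz)$ to $\sum_t(y_t-\bar\alpha)$.

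Group these rules by the integer $i\le\log c$ for which $me^{-i-1}<N(u)\le me^{-i}$. In group $i$ we have $u\ge i-1$, because
$$me^{-u}\le N(u)+\epsilon\Delta/2\le\tfrac32me^{-i}.$$
The ratios $z/N(u)$ in a group sum to at most $e$. Fewer than $\epsilon\Delta$ instances remain after all the groups. Therefore
$$\sum_{t:\,\tau_t>K}(y_t-\bar\alpha)\ge-3\epsilon\Delta-o_P(\Delta).$$
Finally, (9) and (11) give $\sum_{t:\,\tau_t>K}(\alpha_t-\bar\alpha)\le\epsilon\Delta+o_P(\Delta)$. Combine these two bounds with Step 3 and Lemma 3(a). Then let $K\to\infty$ and $\epsilon\to0$. □

**Corollary 1** *At high load, in probability,*
$$\frac{\mathrm{WP}-\mathrm{HQ}}{\mathrm{OPT}-\mathrm{HQ}}\to1,\qquad\frac{\mathrm{SP}-\mathrm{HQ}}{\mathrm{OPT}-\mathrm{HQ}}\to\frac\sigma{\sigma_0}=\sqrt{1-\frac{\operatorname{Var}\alpha}{\bar\alpha(1-\bar\alpha)}} .$$

## 5 Examples

**Fitting noise:** Take $k=2$ and $\alpha=1/2$, so that the annotations are coin flips unrelated to the rules. The earlier guarantee $\mathrm{WP}\ge\mathrm{HQ}$ promises an accuracy of about one half. By Theorem 3, reordering fits all but $o(m)$ of the annotations up to $m\sim2\log(np)/p$. At any larger constant load, every ordering errs on a constant fraction.

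**Easy and hard instances:** Take $k=100$, high load, and two equally likely values of the ease. Table 1 evaluates Theorems 4 and 5.

| Values of $\alpha$ | OPT and WP | SP | Fraction obtained by SP |
|---|---|---|---|
| 0.5, 0.5 | 1 | 1 | 100% |
| 0.2, 0.8 | 0.8 | 0.64 | 80% |
| 0.1, 0.9 | 0.6 | 0.36 | 60% |
| 0.02, 0.98 | 0.28 | 0.0784 | 28% |

Table 1: Limiting advantage over HQ in units of $\Delta$, computed from the formulas.

For the values $\epsilon$ and $1-\epsilon$ with $k>1/\epsilon$, the fraction is $2\sqrt{\epsilon(1-\epsilon)}$, which can be arbitrarily small.

## 6 Conclusions

We determined the optimum of random MaxDL in two regimes and showed that weighted precision attains it asymptotically. We also found exactly how much simple precision loses when the instances differ in difficulty.

These results concern the MaxDL objective, which is accuracy on the training set. All rules in our model are equally good, so by Lemma 3(b) the advantage does not carry over to fresh instances. Theorem 4 thus also measures how much training improvement reordering can produce by chance alone. We have not analyzed the refined weighted precision of Chakravarthy et al. (2008), varying ease at bounded load, or loads of order $p^{-2}$ and above.

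## References

L. Addario-Berry and P. Maillard. 2018. The algorithmic hardness threshold for continuous random energy models. arXiv:1810.05129.

D. Arvanitakis, V. Chatziafratis, Y. Luo, and K. Makarychev. 2026. Strong refutation of ordering, phylogenetic, and ordinary CSPs, and new satisfiability and refutation thresholds for triplet and quartet reconstruction. arXiv:2607.13817.

A. Bovier and I. Kurkova. 2004. Derrida's generalized random energy models 2: Models with continuous hierarchies. *Ann. Inst. H. Poincaré Probab. Statist.*, 40.

V. Chakravarthy, S. Joshi, G. Ramakrishnan, S. Godbole, and S. Balakrishnan. 2008. Learning decision lists with known rules for text mining. In *IJCNLP*.

W. F. de la Vega. 1983. On the maximum cardinality of a consistent set of arcs in a random tournament. *J. Combin. Theory Ser. B*, 35.

J. Fürnkranz and P. Flach. 2005. ROC 'n' rule learning: Towards a better understanding of covering algorithms. *Machine Learning*, 58.

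G. Grimmett and C. McDiarmid. 1975. On colouring random graphs. *Math. Proc. Cambridge Philos. Soc.*, 77.

F. Janssen and J. Fürnkranz. 2010. On the quest for optimal rule learning heuristics. *Machine Learning*, 78.

K. Joag-Dev and F. Proschan. 1983. Negative association of random variables with applications. *Ann. Statist.*, 11.

M. Ledoux and M. Talagrand. 1991. *Probability in Banach Spaces*. Springer.

R. L. Rivest. 1987. Learning decision lists. *Machine Learning*, 2.

J. Spencer. 1971. Optimal ranking of tournaments. *Networks*, 1.

A. van der Vaart and J. Wellner. 1996. *Weak Convergence and Empirical Processes*. Springer.

X. Yu. 2026. Strong refutation of random ordering CSPs. arXiv:2607.09410.

## A Uniform Estimates over All Decision Lists

We prove Lemma 2 using the bracketing maximal inequality (van der Vaart and Wellner, 1996, Lemma 3.4.2), which states the following.

Suppose every function in a class $\mathcal F$ is bounded by 1 and has $L^2$ norm below $\delta$. Let $N(\epsilon)$ be the least number of brackets $[f^-,f^+]$ of $L^2$ width at most $\epsilon$ that cover $\mathcal F$. Put $\mathcal J=\int_0^\delta\sqrt{1+\log N(\epsilon)}\,d\epsilon$. Then, for $m$ independent samples $t$ from the underlying distribution,
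$$\mathbb E\sup_{f\in\mathcal F}\frac1{\sqrt m}\Big|\sum_t(f(t)-\mathbb Ef)\Big|=O\Big(\mathcal J+\frac{\mathcal J^2}{\delta^2\sqrt m}\Big).$$

**Proof of Lemma 2:** We may assume that $|f|\le1/2$. Each pair $(L,u)$ turns $f_u$ into a function of a random instance and its clocks. We first construct brackets for these functions.

For $0<\epsilon\le1$, let $\ell=\max(1,\lfloor\epsilon^2/p\rfloor)$ and $K=(2/b_0)\log(e/\epsilon)$. Cut lists into blocks of $\ell$ rules. Group the pairs $(L,u)$ by the value $\lfloor\min(u,K)/\epsilon^2\rfloor$ and by the first $\lceil K/(p\ell)\rceil$ blocks, viewed as sets. If there are fewer blocks, use all of them. Since $n/\ell\le2d/\epsilon^2$, the logarithm of the number of groups is at most
$$(K/p+\ell)\log(en/\ell)+\log(1+K/\epsilon^2)=O\big(\Lambda\log^2(e/\epsilon)\big).$$

Fix a representative $(L,u)$ of a group. Call an instance *exceptional* if any of the following holds.

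1. $K<\tau<\infty$.
2. The block containing its first covering rule contains another covering rule.
3. $\tau$ is within $2\epsilon^2$ of $\min(u,K)$ or of a breakpoint of $f$.

The first event has probability at most $e^{-b_0K}\le\epsilon^2$. The second has probability at most $kp(\ell-1)\le k\epsilon^2$. The third has probability $O(\epsilon^2)$, since the density of $\tau$ is at most $k$.

An instance that is not exceptional is either uncovered or has the same first covering rule throughout the group. In the latter case $\tau$ varies by at most $\epsilon^2$, and it crosses neither the threshold nor a breakpoint. So the pointwise infimum and supremum over the group form a bracket of width $O(\epsilon)$.

Thus $\log N(\epsilon)=O(\Lambda\log^2(e/\epsilon))$. The same bound holds for differences of two such functions. Take any subclass of these functions, or of their differences, with norms below $\delta\le1$. Since $\Delta=\sqrt{2m\Lambda}$, the maximal inequality bounds the expected supremum of its centred sums, divided by $\Delta$, by
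$$O\big(\delta\log(e/\delta)+\log^2(e/\delta)/\sqrt c\big).\tag{12}$$

For (a), the functions with $u'\ge u$ have norms below $e^{-b_0u/2}$ by Lemma 1. For (b), the differences have norms $O(\sqrt{|u-u'|})$. Both parts follow from (12).

For (c), fix a small $\delta>0$ and let $\ell=\lfloor\delta/p\rfloor$. Group the lists by their first $\lceil s/(p\ell)\rceil$ blocks. There are at most $e^{(s+\delta+o(1))\Lambda}$ groups. For a fixed representative $L$, let $V=E_Lf^2$. Bernstein's inequality gives
$$\Pr(G_Lf>x)\le\exp\Big(-\frac{\Lambda x^2}{V+O(x/\sqrt c)}\Big).$$
With $x^2=(s+2\delta)(V+\delta)$, this is at most $e^{-(s+2\delta)\Lambda}$ for large $n$. Hence w.h.p. $G_Lf\le x$ for every representative.

Since $f$ has horizon $s$, lists in one group give it the same value on every instance that their common blocks do not cover. On the other instances, the argument above applies. So the functions arising from one group are within $L^2$ distance $O(\sqrt\delta)$ of each other.

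Passing from a representative to another list in its group therefore changes $\sqrt V$ by $O(\sqrt\delta)$. By (12), the largest resulting change in $G_Lf$, over all groups, has expectation $O(\sqrt\delta\log(1/\delta))+o(1)$. Letting $\delta\to0$ proves (c). □
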